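\documentclass[reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\V}{\mathcal V}
\newcommand{\Reg}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rem}{Rem}

\title[Collapse in Energy-Distance matching]{Optimal Collapse and Non-Existence of Shortest Paths in Large Deformation Matching with the Energy Distance Kernel.}
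\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The existence theory of diffeomorphic matching requires velocity fields of Sobolev order $s>d/2+1$, whereas the Energy-Distance kernel has order $(d+1)/2$. We study unregularized matching in the whole range $d/2<s<d/2+1$, for $d\ge2$. Almost every trajectory of a field of finite energy is unique until its Jacobian vanishes, and the volume destroyed in this way obeys a sharp isoperimetric inequality. Optimal matchings saturate this inequality: for large random labelled clouds in a ball, they shrink the whole cloud to a point in the limit, at an explicit cost. Without labels, two independent samples of the same density remain a positive distance apart. Finally, a generic diffeomorphism of class $H^s\cap C^1$ is not joined to the identity by any shortest bi-Lipschitz path. The exponent $d/2+1$ in the Hopf--Rinow theorem of Bruveris and Vialard therefore cannot be lowered.
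\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In large deformation diffeomorphic metric mapping (LDDMM), a shape in $\R^d$ is carried to a target by a time-dependent velocity field of least energy. If the energy controls the $C^1$ norm, optimal fields exist and generate diffeomorphisms \cite{You10}. For Sobolev energies this means an order $s>d/2+1$. In that range, Bruveris and Vialard \cite{BV17} proved that any two $H^s$ diffeomorphisms in the same component are joined by a shortest path.

Boufadene, Feydy and Vialard \cite{BFV25} proposed the Energy-Distance (ED) kernel $-|x-y|$, which has no scale parameter and can be evaluated quickly by slicing. Its fields are only H\"older continuous, and two particles can collide at finite cost. Those authors therefore introduce regularized models with bi-Lipschitz flows, although their experiments solve the exact matching problem without regularization.

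This leaves open whether \emph{optimal} unregularized deformations degenerate. The two-particle example does not decide it when $d\ge2$: the relative position carries the metric $|dz|^2/(2|z|)$, a cone whose shortest paths avoid the vertex. The collisions in \cite{HPS25} and the breakdown results in \cite{BPV25} concern the initial value problem, not minimizers. In dimension one, shortest paths between increasing diffeomorphisms are affine in $\sqrt{\psi'}$ and remain diffeomorphisms; see \cite{Len07}.

\medskip
\noindent\textbf{Main contribution:}
We determine how much volume a flow of given energy can destroy, and we show that minimizers do degenerate. The results hold for $d\ge2$ and all kernels $-|x-y|^{2H}$ with $0<H<1$. For the ED kernel they read as follows, with an explicit constant $U$ such that $U^2=3\pi$ if $d=2$ and $U^2=15$ if $d=3$.
\begin{enumerate}
\item A field of energy $\E$ has a unique, injective and differentiable flow outside a set whose volume is at most $(\E/U^2)^d$ times that of the unit ball. The bound is attained by a radial implosion (Theorem \ref{th:flow}).
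\item For $n$ random pairs of landmarks in the unit ball, the matching energy tends to $4U^2$. For every minimizer, the diameter of the cloud at time $1/2$ tends to zero (Theorem \ref{th:implosion} and Corollary \ref{cor:labelled}).
\item For two independent \emph{unlabelled} samples of the same bounded, compactly supported density, the energy stays bounded away from zero, and nearly all the mass undergoes arbitrarily strong compression. For the unit disc, the energy is asymptotically between $32$ and $12\pi$ (Theorem \ref{th:samples}).
\item Degeneration also occurs without noise. For a generic target diffeomorphism of class $H^s\cap C^1$, bi-Lipschitz paths of finite energy exist but none is shortest. The same holds for the usual $H^s$ metrics with $d/2<s<d/2+1$, such as $H^2$ in dimension three (Theorem \ref{th:nopath}).
\end{enumerate}
The last statement is a compressible counterpart of Shnirelman's non-existence theorem for ideal fluids \cite{Shn85}, with a different mechanism; see \cite{DHM26} for the present state of that problem. It contrasts with Ekeland's theorem \cite{Eke78} that generic points of a complete Hilbert manifold are reached by shortest paths.

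\medskip
\noindent\textbf{Main challenges:}
Lower bounds on the energy must hold for fields whose trajectories merge and branch. The theory of Sobolev flows \cite{DL89,CD08,ACF15} assumes bounds on the divergence or on the compression, which exclude the phenomenon studied here. We borrow from Crippa and De Lellis \cite{CD08} the integration of a maximal function along trajectories. We borrow from Caravenna and Crippa \cite{CC18} the observation that, for gradients in $L^p$ with $p>d$, one good trajectory controls all its neighbours.

In place of a compression bound, we weight each trajectory by the running minimum of its Jacobian. Weights that discount bad trajectories also appear in \cite{BJ18}. The advantage of this particular weight is that its total mass obeys a sharp differential inequality, given by Riesz rearrangement. Roots of the Jacobian were used to bound distances in \cite{Len07,BM21}. Bauer and Maor \cite{BM21} found that diameters can be finite below the critical order, and we reuse their rescaling argument.

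\medskip
\noindent\textbf{Structure of the paper:}
Section \ref{sec:flow} constructs the flow and proves the isoperimetric inequality. Sections \ref{sec:labelled} and \ref{sec:samples} apply it to labelled and unlabelled point clouds. Section \ref{sec:nopath} treats shortest paths between diffeomorphisms.

\medskip
\noindent\textbf{Perspectives:}
For point clouds, our results are asymptotic in $n$. We do not decide whether a minimizer between finitely many distinct landmarks can have an exact collision, nor whether shortest paths can fail to exist for compactly supported $C^\infty$ targets. The exact constant in Theorem \ref{th:samples} and the critical order $s=d/2+1$ are also left open.

\subsection{Large deformations with a rough kernel}

Throughout, $d\ge2$, $0<H<1$ and
\[
K(x)=-|x|^{2H},\qquad s=\frac d2+H,\qquad \alpha=1-H,\qquad p=\frac d\alpha .
\]
The ED kernel is the case $H=1/2$, $p=2d$. We write $B$ for the open unit ball and $m$ for Lebesgue measure normalized by $m(B)=1$. Matrices carry the operator norm.

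Let $V$ be the Beppo-Levi space of continuous vector fields $u$ with $Du\in\dot H^{s-1}\subset L^p$; see \cite[Section 2]{BFV25}. Its Hilbert seminorm $\|u\|$ is the multiple of the $\dot H^s$ seminorm for which
\begin{equation}\label{eq:reproducing}
\langle u,K\star\Gamma\rangle=\int u\cdot d\Gamma
\end{equation}
for all compactly supported vector measures $\Gamma$ of zero mean. It vanishes on constants and satisfies
\begin{equation}\label{eq:holder}
|u(x)-u(y)|\le\sqrt2\,\|u\|\,|x-y|^H,\qquad \|u(\cdot/R)\|=R^{-H}\|u\| .
\end{equation}
The space $V$ is a Hilbert space for the norm $(\|u\|^2+|u(0)|^2)^{1/2}$.

\begin{definition}
For $v\in\V=L^2([0,1],V)$, the energy and the length are
\[
\E(v)=\int_0^1\|v_t\|^2dt,\qquad L(a,b)=\int_a^b\|v_t\|\,dt,\qquad L=L(0,1)\le\E(v)^{1/2}.
\]
A \emph{trajectory} is an absolutely continuous solution of $\dot\gamma=v_t(\gamma)$ on $[0,1]$. The field \emph{joins} $x$ to $y$ if some trajectory goes from $x$ to $y$. The \emph{exact matching problem} is to minimize $\E$ among the fields that join a prescribed family of pairs.
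\end{definition}

By \eqref{eq:holder} and Carath\'eodory's theorem, there is a trajectory through every point at every time. Objects attached to the reversed field $\check v_t=-v_{1-t}$ carry a check. A \emph{change of frame} replaces $v_t$ by $v_t(\cdot-z(t))+\dot z(t)$, with $z\in H^1$. It shifts trajectories by $z$ and preserves $\|v_t\|$.

\begin{lemma}[Compactness]\label{lem:compact}
\leavevmode
\begin{enumerate}
\item If $v^k\rightharpoonup v$ in $\V$, any trajectories $\gamma_k$ of $v^k$ with bounded initial points converge uniformly, along a subsequence, to a trajectory of $v$.
\item If $\E(v^k)$ is bounded and each $v^k$ joins two points of a fixed bounded set, then $(v^k)$ is bounded in $\V$ after changes of frame with $z(0)=z(1)=0$.
\end{enumerate}
In particular, every feasible exact matching problem has a minimizer.
\end{lemma}

\begin{proof}
By \eqref{eq:holder} and Gr\"onwall's lemma, $(\gamma_k)$ is bounded in $H^1$, so a subsequence converges uniformly to some $\gamma$. By \eqref{eq:holder} again, $\int_0^1|v^k_t(\gamma_k)-v^k_t(\gamma)|\,dt\to0$. Since $v\mapsto\int_0^Tv_t(\gamma(t))\,dt$ is linear and continuous on $\V$, the curve $\gamma$ is a trajectory of $v$. For (2), choose the frame in which the given trajectory is affine in time. Then $|v^k_t(0)|\le C(1+\|v^k_t\|)$.
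\end{proof}

\section{Flows of finite energy and the volume they destroy.}\label{sec:flow}

\subsection{Two inequalities for the divergence.}

Let $I(f)=\iint f(x)f(y)|x-y|^{-2\alpha}dx\,dy$. We use two classical results.
\begin{itemize}
\item \textbf{Riesz rearrangement} \cite[Theorems 3.7 and 3.9]{LL01}. If $0<m(G)<\infty$, then $I(1_G)\le m(G)^{2-2/p}I(1_B)$. Equality holds only if $G$ is a ball, up to a null set.
\item \textbf{Lieb's sharp Hardy--Littlewood--Sobolev inequality} \cite[Theorem 4.3]{LL01}. With $p'=p/(p-1)$,
\[
I(f)\le C_{\rm HLS}\|f\|_{L^{p'}(dx)}^2,\qquad
C_{\rm HLS}=\pi^\alpha\frac{\Gamma(d/2-\alpha)}{\Gamma(d-\alpha)}\Big(\frac{\Gamma(d)}{\Gamma(d/2)}\Big)^{1-2\alpha/d}.
\]
\end{itemize}
Define $U>0$ and $\kappa\in(0,1]$ by
\begin{equation}\label{eq:constants}
U^2=\frac{p^2|B|^2}{2H(d-2\alpha)I(1_B)},\qquad \kappa^2=\frac{I(1_B)}{C_{\rm HLS}|B|^{2/p'}} .
\end{equation}
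The field $-\nabla K\star1_B$ is radial, Lipschitz, smooth away from $\partial B$, and has positive divergence. Let $w$ be its multiple such that $w(x)=x$ on $\partial B$.

\begin{proposition}\label{prop:div}
For $u\in V$ and $m(G)<\infty$,
\begin{align}
\Big|\int_G\dive u\,dm\Big|&\le\frac pU\,m(G)^{1-1/p}\|u\|,\label{eq:riesz}\\
\|\dive u\|_{L^p(m)}&\le\frac p{\kappa U}\|u\|.\label{eq:hls}
\end{align}
If $m(G)>0$ and $\|u\|>0$, equality holds in \eqref{eq:riesz} if and only if $G$ is a ball $B(z,R)$, up to a null set, and $u=b+\lambda w((\cdot-z)/R)$ for some $b\in\R^d$, $\lambda\in\R$. Moreover, $\|w\|=\alpha U$.
\end{proposition}

\begin{proof}
Let $f\in C_c^\infty$. By \eqref{eq:reproducing} and the identity $-\Delta K=2H(d-2\alpha)|x|^{-2\alpha}$,
\[
\int f\dive u\,dx=\langle u,-\nabla K\star f\rangle,\qquad \|\nabla K\star f\|^2=2H(d-2\alpha)I(f).
\]
These identities extend by mollification to bounded, compactly supported $f$. The Cauchy--Schwarz inequality gives
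\[
\Big|\int f\dive u\,dm\Big|\le\frac pU\Big(\frac{I(f)}{I(1_B)}\Big)^{1/2}\|u\|,
\]
which extends to $f\in L^{p'}$ by density. The two classical results now give \eqref{eq:riesz} and \eqref{eq:hls}. Equality in \eqref{eq:riesz} means equality in both the Riesz and the Cauchy--Schwarz inequalities, which is the stated condition. Taking $G=B$ and $u=w$ gives $d=p\|w\|/U$.
\end{proof}

\begin{example}[The ED kernel]\label{ex:constants}
For $H=1/2$, the ratio $I(1_B)/|B|^2$ is the mean inverse distance in the ball. It equals $16/(3\pi)$ for $d=2$ and $6/5$ for $d=3$. Hence
\[
d=2:\quad U^2=3\pi,\ \ \kappa^2=\frac8{3\pi};\qquad\qquad
d=3:\quad U^2=15,\ \ \kappa^2=\frac9{10}\Big(\frac{\pi^2}{12}\Big)^{1/3}.
\]
In every dimension the ratio is at least $2^{-1/2}$, by Jensen's inequality. Stirling's formula gives $C_{\rm HLS}\sim\sqrt{\pi e/d}$ and $|B|^{1/d}\sim\sqrt{2\pi e/d}$. Thus $\kappa\to1$ as $d\to\infty$.
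\end{example}

\begin{example}[Implosion]\label{ex:implosion}
For $0\le t<T$, let
\[
v_t(x)=\dot R(t)\,w(x/R(t)),\qquad R(t)=(1-t/T)^{1/\alpha}.
\]
Then $\|v_t\|=U|(R^\alpha)'|=U/T$. Before time $T$, the field is Lipschitz and transports the sphere of radius $R(t)$. It therefore brings all of $\overline B$ to the origin at time $T$, with length $U$.

Let $v^\star$ be given by the same formula with $R(t)=|1-2t|^{1/\alpha}$ on $[0,1]$. This is an implosion followed by its time reversal. It has energy $4U^2$ and joins \emph{every} point of $\overline B$ to \emph{every} point of $\overline B$.
\end{example}

\subsection{Regular trajectories.}

Set $\sigma=H/2$. For $u\in V$, define
\[
g_u(x)=\inf\big\{|A|+b\ :\ |u(x+z)-u(x)-Az|\le b|z|^{1+\sigma}\ \text{ for all }z\in\R^d\big\}\in[0,\infty].
\]
Where $g_u$ is finite, $u$ is differentiable and $A=Du(x)$. The function $(u,x)\mapsto g_u(x)$ is lower semicontinuous for locally uniform convergence of $u$.

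\begin{lemma}\label{lem:maximal}
If $0\le\varrho\le1$, then $\int g_u\,\varrho\,dm\le C\|u\|\,(1+\int\varrho\,dm)$.
\end{lemma}

\begin{proof}
Let $r=d/(1-\sigma)>d$ and $h(x)^r=\int|Du(x+z)-Du(x)|^r|z|^{-d-\sigma r}dz$. The Sobolev embeddings of $\dot H^{s-1}$ into $L^p$ and $\dot W^{\sigma,r}$ give $\|Du\|_p+\|h\|_r\le C\|u\|$. Morrey's inequality gives
\[
|u(x+z)-u(x)-Du(x)z|\le C|z|^{1-d/r}\|Du-Du(x)\|_{L^r(B(x,|z|))}\le Ch(x)|z|^{1+\sigma}.
\]
Thus $g_u\le|Du|+Ch$ almost everywhere, and H\"older's inequality concludes the proof.
\end{proof}

The \emph{weight} of a trajectory $\gamma$ on $[0,T]$ is $\int_0^Tg_{v_t}(\gamma(t))\,dt$. If it is finite, we call $\gamma$ \emph{regular} on $[0,T]$.

\begin{lemma}[Stability]\label{lem:stability}
Let $\gamma$ have weight at most $\Lambda$ on $[0,T]$, and let $\dot A_t=Dv_t(\gamma(t))A_t$, $A_0=\Id$. Let $\tilde\gamma$ be any trajectory and $z=\tilde\gamma-\gamma$. For $a,t\in[0,T]$, we have $|A_t^{\pm1}|\le e^\Lambda$ and
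\begin{align}
|z(t)|&\le e^\Lambda|z(a)|&&\text{if }|z(a)|<e^{-\Lambda},\label{eq:stable}\\
|z(t)-A_tz(0)|&\le e^{4\Lambda}|z(0)|^{1+\sigma}&&\text{if }|z(0)|<e^{-\Lambda}.\label{eq:linear}
\end{align}
In particular, a trajectory that meets $\gamma$ at some time in $[0,T]$ coincides with it on $[0,T]$.
\end{lemma}

\begin{proof}
As long as $|z|\le1$, we have $|\dot z|\le g_{v_t}(\gamma)|z|$. Gr\"onwall's lemma gives \eqref{eq:stable}, and likewise $|A_tA_a^{-1}|\le e^\Lambda$. By Duhamel's formula, the left side of \eqref{eq:linear} is at most $\Lambda e^\Lambda(e^\Lambda|z(0)|)^{1+\sigma}$.
\end{proof}

Let $W_t(x)$ be the least weight on $[0,t]$ of a trajectory starting at $x$. It is lower semicontinuous in $(t,x)$, by Lemma \ref{lem:compact} and Fatou's lemma. Set
\[
\Reg_t=\{W_t<\infty\},\qquad \mathcal C_t=\R^d\setminus\Reg_t .
\]
We call $\mathcal C_t$ the \emph{crushed set}. For $x\in\Reg_t$, the trajectory from $x$ is unique up to time $t$. We denote its position by $\psi_t(x)$ and set $J_t(x)=\det A_t>0$, so that $\partial_tJ_t=(\dive v_t)(\psi_t)J_t$.

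By Lemma \ref{lem:stability}, $\psi_t$ is injective on $\Reg_t$. On each closed set $\{W_t\le\Lambda\}$ it is locally Lipschitz, with differential $A_t$. The area formula therefore gives
\begin{equation}\label{eq:area}
\int_{\psi_t(S)}f\,dm=\int_S(f\circ\psi_t)\,J_t\,dm\qquad\text{for Borel sets }S\subset\Reg_t .
\end{equation}
The running minimum of the Jacobian is
\[
\omega_t(x)=\min_{0\le a\le t}J_a(x)\quad\text{on }\Reg_t,\qquad \omega_t=0\quad\text{on }\mathcal C_t .
\]

\begin{lemma}\label{lem:estimates}
Let $S$ be a Borel set of finite measure, and let $T:S\to[0,1]$ be Borel with $x\in\Reg_{T(x)}$. Then
\begin{gather}
\Big\|\int_0^1|\partial_tJ_t^{1/p}|\,1_{\Reg_t}\,dt\Big\|_{L^p(m)}\le\frac L{\kappa U},\label{eq:variation}\\
\int_S\omega_{T(x)}(x)\,W_{T(x)}(x)\,dm\le C(1+m(S))\,L.\label{eq:weighted}
\end{gather}
\end{lemma}

\begin{proof}
We have $|\partial_tJ_t^{1/p}|^p=p^{-p}|\dive v_t|^p(\psi_t)\,J_t$. Thus \eqref{eq:variation} follows from \eqref{eq:area}, \eqref{eq:hls} and Minkowski's inequality. The left side of \eqref{eq:weighted} equals
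\[
\int_0^1\int_{S\cap\{T\ge t\}}g_{v_t}(\psi_t)\,\omega_T\,dm\,dt .
\]
On $\{T\ge t\}$ we have $\omega_T\le\min(1,J_t)$. The image of the measure $\omega_T1_{S\cap\{T\ge t\}}m$ under $\psi_t$ therefore has density at most $1$ and mass at most $m(S)$. Lemma \ref{lem:maximal} applies.
\end{proof}

\subsection{The isoperimetric inequality.}

\begin{theorem}\label{th:flow}
Let $v\in\V$.
\begin{enumerate}
\item For almost every $x\in\mathcal C_1$ there is a time $\tau(x)\in(0,1]$ such that $x\in\Reg_t$ if and only if $t<\tau(x)$. As $t\uparrow\tau(x)$, we have $J_t(x)\to0$ and $W_t(x)\to\infty$.
\item For every Borel set $S$ of finite measure,
\[
\Big(\int_S\omega_t\,dm\Big)^{1/p}\ge m(S)^{1/p}-\frac{L(0,t)}U .
\]
In particular, $m(\mathcal C_t)\le(L(0,t)/U)^p$.
\item Suppose that $\|v_t\|=U/T$ for almost every $t\le T$, and that $m(B\setminus\mathcal C_T)=0$. Then on $[0,T]$, the field $v$ is the implosion of Example \ref{ex:implosion}, up to a change of frame with $z(0)=0$.
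\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a non-sharp bound.} We claim that $m(\mathcal C_1)\le m_0:=(2L/(\kappa U))^p$. Otherwise, take a compact set $S\subset\mathcal C_1$ with $m(S)>m_0$.

Let $v^\eps$ be a spatial mollification of $v$. Then $\|v^\eps_t\|\le\|v_t\|$, and the first two derivatives of $v^\eps_t$ are bounded by $C_\eps\|v_t\|$. All trajectories of $v^\eps$ are therefore regular. By \eqref{eq:variation} and Chebyshev's inequality, $\omega_1^\eps\ge2^{-p}$ outside a set of measure at most $m_0$. By \eqref{eq:weighted}, there is $x_\eps\in S$ with
\[
W_1^\eps(x_\eps)\le\frac{2^pC(1+m(S))L}{m(S)-m_0}.
\]
Along a subsequence, the corresponding trajectories converge to a trajectory of $v$ starting in $S$. It has finite weight, by lower semicontinuity of $g$ and Fatou's lemma. This contradicts $S\subset\mathcal C_1$.

\emph{Step 2: proof of (1).} Let $\omega_*(x)$ be the infimum of $J_t(x)$ over the times $t$ with $x\in\Reg_t$. Take a partition $0=t_0<\dots<t_N=1$ and set $S_j=\Reg_{t_j}\setminus\Reg_{t_{j+1}}$. No trajectory passing through $\psi_{t_j}(S_j)$ at time $t_j$ has finite weight on $[t_j,t_{j+1}]$. Step 1, applied to the field $1_{[t_j,t_{j+1}]}v$, gives
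\[
\int_{\mathcal C_1}\omega_*\,dm\le\sum_j\int_{S_j}J_{t_j}\,dm=\sum_jm(\psi_{t_j}(S_j))\le C\sum_jL(t_j,t_{j+1})^p .
\]
Since $p>1$, the last sum tends to zero with the mesh. Hence $\omega_*=0$ almost everywhere on $\mathcal C_1$.

The Jacobian is positive and continuous on any compact interval of regularity. For almost every $x\in\mathcal C_1$, the regular times therefore form an interval $[0,\tau)$, and $\liminf_{t\uparrow\tau}J_t=0$. The limit exists by \eqref{eq:variation}. Finally, $|\log J_t|\le d\,W_t$, so $W_t\to\infty$.

\emph{Step 3: proof of (2).} By (1), for almost every $x$ the function $t\mapsto\omega_t(x)$ is continuous and nonincreasing on $[0,1]$, and locally absolutely continuous where it is positive. Hence $\omega_t(x)$ and $\omega_t(x)^{1/p}$ are absolutely continuous on $[0,1]$. Almost everywhere, $\partial_t\omega_t=\partial_tJ_t$ where $\omega_t=J_t$, and $\partial_t\omega_t=0$ elsewhere. Set
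\[
F(t)=\int_S\omega_t\,dm,\qquad G_t=\psi_t\big(\{x\in S\cap\Reg_t:\omega_t(x)=J_t(x)\}\big).
\]
By \eqref{eq:area}, $m(G_t)\le F(t)$. By \eqref{eq:riesz}, for almost every $t$,
\begin{equation}\label{eq:ode}
-F'(t)=-\int_{G_t}\dive v_t\,dm\le\frac pU\,m(G_t)^{1-1/p}\|v_t\|\le\frac pU\,F(t)^{1-1/p}\|v_t\| .
\end{equation}
Integrating gives the first inequality. The second follows by taking $S\subset\mathcal C_t$.

\emph{Step 4: proof of (3).} Take $S=B$. On $[0,T]$, the function $F^{1/p}$ is $1/T$-Lipschitz and goes from $1$ to $0$. Thus $F(t)=(1-t/T)^p=R(t)^d$, and both inequalities in \eqref{eq:ode} are equalities for almost every $t$. By Proposition \ref{prop:div},
\[
G_t=B(z(t),R(t)),\qquad v_t=b(t)+\lambda(t)\,w\big((\cdot-z(t))/R(t)\big).
\]
The value of $F'$ forces $\lambda=\dot R$.

It remains to identify $z$. Since $m(G_t)=F(t)$, we have $\omega_t=J_t$ almost everywhere on $B\cap\Reg_t$. The moment $M(t)=\int_{B\cap\Reg_t}\omega_t\psi_t\,dm$ is absolutely continuous. By radial symmetry, for almost every $t$,
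\[
M=\int_{G_t}x\,dm=Fz,\qquad M'=\int_{G_t}(v_t+x\dive v_t)\,dm=Fb+F'z .
\]
Hence $z=M/F$ satisfies $\dot z=b$ and $z(0)=0$. It belongs to $H^1$, because $z$ is bounded and $b(t)=v_t(z(t))$.
\end{proof}

\section{Labelled point clouds: the implosion is optimal.}\label{sec:labelled}

We first solve the matching problem that arises in the limit of many random landmarks.

\begin{theorem}\label{th:implosion}
If $v\in\V$ joins every point of $B$ to every point of $B$, then $\E(v)\ge4U^2$. Equality holds if and only if $v=v^\star$, up to a change of frame with $z(0)=z(1)=0$.
\end{theorem}

\begin{proof}
No point of $B$ has a unique trajectory, so $B\subset\mathcal C_1$. Let $T$ be the essential supremum of $\tau$ on $B$. Almost all of $B$ lies in $\mathcal C_T$, so Theorem \ref{th:flow} gives $L(0,T)\ge U$.

Let $t<T$, and choose distinct points $x,x'\in B\cap\Reg_t$. For any $y\in B$, the trajectories joining $x$ and $x'$ to $y$ have distinct positions $\psi_t(x)\neq\psi_t(x')$ at time $t$. The backward trajectory from $y$ is thus not unique on $[t,1]$, and $y\in\check{\mathcal C}_{1-t}$. Letting $t\uparrow T$ gives $\check\tau\le1-T$ almost everywhere on $B$. Theorem \ref{th:flow} for $\check v$ now gives $L(T,1)\ge U$. Hence $\E(v)\ge L^2\ge4U^2$.

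If equality holds, then $\|v_t\|=2U$ almost everywhere and $T=1/2$. By Theorem \ref{th:flow}(3), both $v$ and $\check v$ are implosions on $[0,1/2]$, in frames that start at the origin. The two centres agree at time $1/2$, since a trajectory from $B$ to $B$ passes through both. The converse is Example \ref{ex:implosion}.
\end{proof}

\begin{corollary}\label{cor:labelled}
For every $\eps>0$ there is $\delta>0$ with the following property. Suppose that every point of $B\times B$ is within $\delta$ of a pair joined by $v$. Then $\E(v)\ge4U^2-\eps$. If also $\E(v)\le4U^2+\delta$, all trajectories starting in $\overline B$ are within $\eps$ of each other at time $1/2$.

In particular, let $(X_i,Y_i)$ be independent pairs whose common law has support $\overline B\times\overline B$. Let $v^n$ be any minimizer joining the first $n$ pairs, along trajectories $\gamma_i^n$. Almost surely,
\[
\E(v^n)\to4U^2,\qquad \max_{i,j\le n}\big|\gamma^n_i(1/2)-\gamma^n_j(1/2)\big|\to0 .
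\]
\end{corollary}

\begin{proof}
Take a sequence of counterexamples with $\delta\to0$. By Lemma \ref{lem:compact}, after changes of frame a subsequence converges weakly to a field that joins all pairs in $B\times B$. Theorem \ref{th:implosion} excludes $\E(v)<4U^2-\eps$ along this subsequence. In the remaining case, the limit has energy $4U^2$ and is $v^\star$ in some frame. All its trajectories from $\overline B$ meet at time $1/2$, and Lemma \ref{lem:compact}(1) gives a contradiction.

For the last statement, the pairs are almost surely dense in $B\times B$, and $\E(v^n)\le\E(v^\star)=4U^2$.
\end{proof}

\section{Unlabelled point clouds: matching independent samples.}\label{sec:samples}

We now let the minimizer choose the correspondence, as in the experiments of \cite{BFV25}. Let $\mu,\nu$ be compactly supported probability measures such that
\[
\mu\le a^{-p}m,\qquad \nu\le b^{-p}m
\]
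for some $a,b>0$. Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent. A field \emph{matches the samples} if, for some permutation $\pi$, it joins $X_i$ to $Y_{\pi(i)}$ for all $i$. Let $D_n^2$ be the least energy of such a field.

\begin{theorem}\label{th:samples}
Let $\eps,M>0$. With probability tending to one:
\begin{enumerate}
\item $D_n\ge\kappa U(a+b)-\eps$;
\item every field of energy at most $M$ that matches the samples satisfies $\int\omega_1\,d\mu\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\beta>0$ with $(1+\sigma)(1/d-\beta)>1/d+2\beta$, and an integer $k$ with $\beta dk>2+4\beta d^2$. Set
\[
h=n^{-1/d+\beta},\qquad \eta=n^{-1/d-2\beta},\qquad \Lambda=\sqrt{\log n}.
\]
Then $e^{C\Lambda}h^{1+\sigma}=o(\eta)$ for every fixed $C$. In this proof, constants may depend on $\mu,\nu,a,b,k,M$.

\emph{Step 1: the samples share no affine pattern.} A \emph{pattern} consists of distinct indices $i_0,\dots,i_k$, distinct indices $j_0,\dots,j_k$, and a matrix $A$ with $|A|\le n^\beta$, such that
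\[
|X_{i_l}-X_{i_0}|\le h,\qquad |Y_{j_l}-Y_{j_0}-A(X_{i_l}-X_{i_0})|\le\eta\qquad(1\le l\le k).
\]
At the cost of doubling $\eta$, we may take $A$ in a fixed net of mesh $\eta/h$ with $Cn^{4\beta d^2}$ elements. The densities are bounded, so a pattern exists with probability at most
\[
Cn^{4\beta d^2}\,n^{2k+2}(h\eta)^{dk}=Cn^{2+4\beta d^2-\beta dk}\to0 .
\]

\emph{Step 2: a coupling.} Tile $\R^d$ by cubes of diameter $h$, and let $Q(x)$ be the cube containing $x$. Only $N=O(n^{1-\beta d})$ cubes meet the supports. The expectation of $\sum_Q|\#\{i:X_i\in Q\}-n\mu(Q)|$ is at most $\sqrt{nN}$, and the same holds for the $Y_i$. From now on we work on an event, of probability tending to one, on which there is no pattern and both sums are at most $n^{1-\beta d/4}$.

Let $v$ match the samples through $\pi$, along trajectories $\gamma_i$, with $\E(v)\le M$. All estimates below are uniform in $v$ and $\pi$. By deleting $o(n)$ indices, we obtain a set $\mathcal I$ with the following properties.
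\begin{itemize}
\item Each cube $Q$ contains at most $n\mu(Q)$ points $X_i$ and at most $n\nu(Q)$ points $Y_{\pi(i)}$ with $i\in\mathcal I$.
\item For $i\in\mathcal I$, the cube $Q(X_i)$ contains at least $k+1$ of the original points $X_j$.
\end{itemize}
The measure
\[
\Pi=\frac1n\sum_{i\in\mathcal I}\mu\big(\cdot\mid Q(X_i)\big)\otimes\nu\big(\cdot\mid Q(Y_{\pi(i)})\big)
\]
has mass $1-o(1)$, and its marginals are at most $\mu$ and $\nu$.

\emph{Step 3: compression precedes expansion.} Let $T(x)=\max\{t:W_t(x)\le\Lambda\}$, and define $\check T$ likewise from $\check v$. We claim that, for large $n$,
\begin{equation}\label{eq:order}
T(x)+\check T(y)<1\qquad\text{for }i\in\mathcal I,\ x\in Q(X_i),\ y\in Q(Y_{\pi(i)}).
\end{equation}
Otherwise there is $t$ with $W_t(x)\le\Lambda$ and $\check W_{1-t}(y)\le\Lambda$. Let $X_j\in Q(X_i)$. By \eqref{eq:stable}, both $\gamma_i(t)$ and $\gamma_j(t)$ are within $e^\Lambda h$ of $\psi_t(x)$, and $\gamma_i(t)$ is within $e^\Lambda h$ of $\check\psi_{1-t}(y)$. Hence $|\gamma_j(t)-\check\psi_{1-t}(y)|\le3e^\Lambda h$. Another use of \eqref{eq:stable} gives $|Y_{\pi(j)}-y|\le3e^{2\Lambda}h$.

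We can therefore apply \eqref{eq:linear} from both ends. Up to errors $O(e^{C\Lambda}h^{1+\sigma})$, the vector $\gamma_j(t)-\gamma_i(t)$ equals both $A_t(X_j-X_i)$ and $\check A_{1-t}(Y_{\pi(j)}-Y_{\pi(i)})$. The matrix $\check A_{1-t}^{-1}A_t$ has norm at most $e^{2\Lambda}\le n^\beta$ and produces a pattern. This contradiction proves \eqref{eq:order}.

\emph{Step 4: conclusion.} For $\Pi$-almost every $(x,y)$ we have $T(x)<1$, so $W_{T(x)}(x)=\Lambda$ by Theorem \ref{th:flow}(1). The same holds for $y$. Estimate \eqref{eq:weighted} gives
\begin{equation}\label{eq:small}
\int\big(\omega_{T(x)}(x)+\check\omega_{\check T(y)}(y)\big)\,d\Pi\le\frac C\Lambda\to0 .
\end{equation}
Since $\omega_1\le\omega_T\le1$ and $\Pi$ has mass $1-o(1)$, this proves (2).

For (1), we may take $M=(\kappa U(a+b))^2$. Define
\[
q_t(x,y)=a\,\omega_{t\wedge T(x)}(x)^{1/p}-b\,\check\omega_{(1-t)\wedge\check T(y)}(y)^{1/p}.
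\]
By \eqref{eq:order}, the two terms vary on disjoint time intervals. The first varies only where $\dive v_t<0$ along the forward trajectory. The second varies only where $\dive v_t>0$ along the backward trajectory. The bounds on the marginals, \eqref{eq:area} and \eqref{eq:hls} then give
\[
\int|\partial_tq_t|^p\,d\Pi\le p^{-p}\int\big((\dive v_t)_-^p+(\dive v_t)_+^p\big)\,dm\le\Big(\frac{\|v_t\|}{\kappa U}\Big)^p .
\]
By Minkowski's inequality and \eqref{eq:small},
\[
\frac L{\kappa U}\ge\|q_0-q_1\|_{L^p(\Pi)}\ge a+b-o(1).\qedhere
\]
\end{proof}

\begin{example}[Two samples of the same ball]
Let $\mu=\nu$ be uniform on $B$, so that $a=b=1$. Using $v^\star$ as a competitor, we get $2\kappa U-o(1)\le D_n\le2U$ in probability. For the ED kernel, Example \ref{ex:constants} gives
\[
32-o(1)\le D_n^2\le12\pi\quad(d=2),\qquad 50.5-o(1)\le D_n^2\le60\quad(d=3),
\]
and the ratio of the two bounds tends to one as $d\to\infty$. In both cases the samples are farther from each other than from a single point, which each reaches with length at most $U$.
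\end{example}

\section{Non-existence of shortest bi-Lipschitz paths.}\label{sec:nopath}

Let $\mathcal X=H^s\cap C^1_0$, a Banach space of vector fields on $\R^d$. Let $\D$ be the component of the identity in the open set
\[
\{\Id+u:\ u\in\mathcal X,\ \det(\Id+Du)>0\}.
\]
Its elements are $C^1$ diffeomorphisms. For $s>d/2+1$, this definition would give the identity component of the group studied in \cite{BV17}. Let $\D_c$ be the set of time-one maps of smooth, compactly supported fields. It is dense in $\D$, because paths in $\D$ can be approximated by polygonal paths with vertices in $\Id+C_c^\infty$.

\begin{definition}
Let $\Omega\subset\R^d$ be closed with nonempty interior. A \emph{$\Lambda$-path} to $\phi\in\D$ consists of a field $v\in\V$ and maps $\psi_t:\Omega\to\R^d$ such that each $t\mapsto\psi_t(x)$ is a trajectory from $x$ to $\phi(x)$, and
\[
\Lambda^{-1}|x-y|\le|\psi_t(x)-\psi_t(y)|\le\Lambda|x-y|\qquad(x,y\in\Omega,\ 0\le t\le1).
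\]
Let $\dist_\Omega(\phi)$ be the infimum of $\E(v)^{1/2}$ over all $\Lambda<\infty$ and all $\Lambda$-paths to $\phi$. We omit the subscript when $\Omega=\R^d$.
\end{definition}

The goal of this section is the following result.

\begin{theorem}\label{th:nopath}
The function $\dist_\Omega$ is finite on $\D$, but the set of $\phi\in\D$ for which the infimum is attained is meagre. The same holds if $\|\cdot\|$ is replaced in the energy by any Hilbert norm equivalent to that of $H^s$.
\end{theorem}

The idea is to add a fine oscillation to the target inside a small ball. It can be created cheaply by first shrinking that ball, but it has a definite cost along any path of bounded distortion.

\subsection{Cheap perturbations.}

Concatenation gives $\dist_\Omega(\zeta\circ\phi)\le\dist_\Omega(\phi)+\dist(\zeta)$.

\begin{lemma}\label{lem:cheap}
\leavevmode
\begin{enumerate}
\item If $\zeta$ is the time-one map of a smooth field supported in a ball of radius $\rho$, then $\dist(\zeta)\le C\rho^\alpha$.
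\item If $u\in\mathcal X$ and $\|Du\|_\infty<1/2$, then $\dist(\Id+u)\le C\|u\|_{H^s}$.
\end{enumerate}
Consequently, $\dist_\Omega$ is finite on $\D$ and upper semicontinuous at each point of $\D_c$.
\end{lemma}

\begin{proof}
(1) We use the rescaling argument of \cite{BM21}. Centre the ball at $0$, and fix $\chi\in C_c^\infty(2B)$ equal to $1$ on $B$. The field $-x\chi(e^tx/\rho)$ has seminorm $C(\rho e^{-t})^\alpha$. Its flow $\Theta$ at time $N$ thus has $\dist(\Theta^{\pm1})\le C\rho^\alpha$, and equals $x\mapsto e^{-N}x$ on the ball. Moreover, $\Theta\zeta\Theta^{-1}=e^{-N}\zeta(e^N\cdot)$. Hence
\[
\dist(\zeta)\le C\rho^\alpha+e^{-\alpha N}\dist(\zeta),
\]
and we let $N\to\infty$.

(2) Suppose first that $u\in C_c^\infty$. The maps $\Id+tu$ form a $2$-path. Its velocity $v_t=u\circ(\Id+tu)^{-1}$ solves $\partial_tv+v\cdot\nabla v=0$, with $\|Dv_t\|_\infty\le1$. The Kato--Ponce commutator estimate \cite{KP88} gives the usual bound
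\[
\frac d{dt}\|v_t\|_{H^s}\le C\|Dv_t\|_\infty\|v_t\|_{H^s},
\]
so $\|v_t\|_{H^s}\le C\|u\|_{H^s}$. The general case follows by approximation and Lemma \ref{lem:compact}.

For the last statement, write $\phi=(\Id+u)\circ\phi_0$ with $\phi_0\in\D_c$ close to $\phi$ and $u=(\phi-\phi_0)\circ\phi_0^{-1}$. Composition with a fixed $\phi_0^{-1}$ is bounded on $\mathcal X$, so (2) applies.
\end{proof}

Together with Section \ref{sec:labelled}, this lemma determines a diameter exactly.

\begin{corollary}
The supremum of $\dist(\zeta)$ over time-one maps of smooth fields compactly supported in $B$ is $2U$.
\end{corollary}

\begin{proof}
Let $\Theta$ be the implosion stopped at radius $\rho$. It is smooth on $B$, so Lemma \ref{lem:cheap}(1) applies to $\Theta\zeta\Theta^{-1}$. This gives $\dist(\zeta)\le2U+C\rho^\alpha$ for every $\rho>0$. Conversely, since $d\ge2$, such maps $\zeta$ act transitively on tuples of distinct points of $B$. Their graphs can therefore be $\delta$-dense in $B\times B$ for any $\delta>0$, and Corollary \ref{cor:labelled} applies.
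\end{proof}

\subsection{The cost of an oscillation.}

Let $N=\lfloor s\rfloor+1\ge2$. Let $S_\eps$ be convolution at scale $\eps$ with a Schwartz function whose Fourier transform is compactly supported and equals $1$ near $0$. For $u\in V$, define the Taylor polynomial and remainder
\[
P_\eps u(x;z)=\sum_{j=1}^{N-1}\frac1{j!}D^jS_\eps u(x)[z,\dots,z],\qquad
\Rem_\eps u(x)=\sup_{|z|\le\eps}|u(x+z)-u(x)-P_\eps u(x;z)| .
\]

\begin{lemma}\label{lem:taylor}
We have $\|\Rem_\eps u\|_{L^2}\le C\eps^s\|u\|$, and $\|\Rem_\eps u\|_{L^2}=o(\eps^s)$ as $\eps\to0$ for fixed $u$. For $1\le j<N$, there is $p_j\in[2,\infty)$ such that $\|D^jS_\eps u\|_{L^{p_j}}\le C\|u\|$.
\end{lemma}

\begin{proof}
Put $f^*(x)=\sup_{B(x,1)}|f|$. Since $s>d/2$, the Sobolev embedding and Plancherel's theorem give
\[
\|f^*\|_2^2\le C\int\|\chi(\cdot-x)f\|_{H^s}^2\,dx\le C\|f\|_{H^s}^2 .
\]
Taylor's formula gives $\Rem_1u\le2(u-S_1u)^*+C(D^NS_1u)^*$. After rescaling,
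\[
\|\Rem_\eps u\|_2^2\le C\eps^{2s}\int_{\R^d\setminus\{0\}}\min(1,\eps|\xi|)^{2(N-s)}\,|\xi|^{2s}|\hat u(\xi)|^2\,d\xi .
\]
As $N>s$, this proves the first two claims. The last is the Sobolev embedding of $\dot H^{s-j}$, where $0\le s-j<d/2$.
\end{proof}

For a ball $B(x_0,2\rho)\subset\Omega$ and $\delta>0$, consider the oscillations
\[
u_k(x)=\delta\,\rho^{-d/2}k^{-s}\,\chi\Big(\frac{x-x_0}\rho\Big)\sin(kx_1)\,e_1 .
\]
As $k\to\infty$, we have $\|u_k\|_{C^1}\to0$ and $\|u_k\|_{H^s}\to\delta\|\chi\|_2/\sqrt2$. The latter limit does not depend on $\rho$.

\begin{proposition}\label{prop:cost}
Let $\phi_0\in\D_c$, and let $\phi_k\in\D$ satisfy $\|\phi_k-\phi_0-u_k\|_\infty=o(k^{-s})$. Let $(v^k,\psi^k)$ be $\Lambda$-paths to $\phi_k$ with bounded energy. Then, for every $v\in\V$,
\[
\liminf_k\E(v^k-v)^{1/2}\ge c\,\delta,
\]
where $c>0$ depends only on $d$, $H$ and $\Lambda$.
\end{proposition}

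\begin{proof}
Pass to a subsequence along which $\E(v^k-v)^{1/2}$ converges to its lower limit $\theta$. Set $h=\pi/k$ and $\eps=N\Lambda h$. Constants $C$ depend only on $d,H,\Lambda$.

\emph{Step 1: choice of a trajectory.} The remainder is subadditive in $u$. Lemma \ref{lem:taylor} and dominated convergence therefore give
\[
\int_0^1\|\Rem_\eps v^k_t\|_2\,dt\le Ck^{-s}(\theta+o(1)).
\]
Composition with $\psi^k_t$ multiplies $L^q$ norms by at most $\Lambda^{d/q}$. For large $k$, the set $\{x\in B(x_0,\rho/2):|\sin kx_1|\ge1/2\}$ has measure comparable to $\rho^d$. By Chebyshev's inequality, it contains a point $x$, depending on $k$, such that
\begin{gather}
r_k:=\int_0^1\Rem_\eps v_t^k(\psi^k_t(x))\,dt\le C\rho^{-d/2}k^{-s}(\theta+o(1)),\label{eq:rk}\\
\sum_{j=1}^{N-1}\int_0^1|D^jS_\eps v^k_t(\psi^k_t(x))|\,dt\le M.\label{eq:coefficients}
\end{gather}
Here $M$ may depend on $\rho$ and on the energy bound, but not on $k$.

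\emph{Step 2: comparison with a polynomial flow.} Let $P_t=P_\eps v^k_t(\psi^k_t(x);\cdot)$, and let $Z_t$ be its flow. Since $P_t(0)=0$, the bound \eqref{eq:coefficients} shows that $Z_t$ is defined on a ball around $0$ independent of $k$, with $C^N$ norm at most $C_M$. Set $A_t=DZ_t(0)$.

For $|\xi|\le Nh$, let $z_t(\xi)=\psi^k_t(x+\xi)-\psi^k_t(x)$. Then $|z_t|\le\eps$, so $\int_0^1|\dot z_t-P_t(z_t)|\,dt\le r_k$. Gr\"onwall's lemma gives $|z_t-Z_t|\le C_Mr_k$. As $s>1$, it follows that $z_t(\xi)=A_t\xi+o(h)$, uniformly in $t$ and $\xi$. The bi-Lipschitz bound now implies $|A_t^{\pm1}|\le2\Lambda$ for large $k$.

This lets us remove $M$ from the leading constant. The difference $y_t=z_t-Z_t$ satisfies
\[
\int_0^1|\dot y_t-DP_t(0)y_t|\,dt\le r_k+C_M\eps\,r_k .
\]
By Duhamel's formula, $|z_1(\xi)-Z_1(\xi)|\le5\Lambda^2r_k$ for large $k$.

\emph{Step 3: finite differences.} Let $\Delta$ be the forward difference with step $he_1$. By Step 2,
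\[
|\Delta^N\phi_k(x)|=|\Delta^Nz_1(0)|\le Cr_k+C_Mh^N .
\]
On the other hand, $\Delta^Nu_k(x)=(-2)^Nu_k(x)$ for large $k$, and $\Delta^N\phi_0=O(h^N)$. Since $h^N=o(k^{-s})$ and $|\sin kx_1|\ge1/2$, we obtain
\[
2^{N-1}\delta\rho^{-d/2}k^{-s}\le Cr_k+o(k^{-s}).
\]
With \eqref{eq:rk}, this gives $\delta\le C\theta$.
\end{proof}

\subsection{Generic targets.}

\begin{proof}[Proof of Theorem \ref{th:nopath}]
Finiteness is part of Lemma \ref{lem:cheap}. For an integer $\Lambda$, let $F_\Lambda$ be the set of targets whose infimum is attained by a $\Lambda$-path. It suffices to show that $F_\Lambda$ is nowhere dense. Suppose that it is dense in a nonempty open set $O$. Choose $\phi_0\in O\cap\D_c$ and put $D=\dist_\Omega(\phi_0)$.

Fix $\delta>0$ so small that, for each $\rho$, we have $\phi_0+u_k\in O$ for large $k$. Write $\phi_0+u_k=\zeta_k\circ\phi_0$, where $\zeta_k=\Id+u_k\circ\phi_0^{-1}$. For large $k$, the segment from $\Id$ to $\zeta_k$ is a smooth isotopy supported in a ball of radius $C_{\phi_0}\rho$. By Lemma \ref{lem:cheap}, we can choose $\phi_k\in F_\Lambda$ so close to $\phi_0+u_k$ that
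\[
\|\phi_k-\phi_0-u_k\|_\infty=o(k^{-s}),\qquad \dist_\Omega(\phi_k)\le D+C_{\phi_0}\rho^\alpha+o(1).
\]
Let $(v^k,\psi^k)$ be optimal $\Lambda$-paths to $\phi_k$. After changes of frame and extraction, $v^k\rightharpoonup v$. Apply Lemma \ref{lem:compact} on a countable dense subset of $\Omega$, and extend by the Lipschitz bound. This shows that $v$ carries a $\Lambda$-path to $\phi_0$, so $\E(v)\ge D^2$. Weak convergence and Proposition \ref{prop:cost} now give
\[
c^2\delta^2\le\limsup_k\E(v^k-v)=\limsup_k\E(v^k)-\E(v)\le(D+C_{\phi_0}\rho^\alpha)^2-D^2 .
\]
The left side does not depend on $\rho$, so this is false for small $\rho$.

For an $H^s$ norm, the same proof applies without changes of frame. That norm dominates $\|\cdot\|$, so Proposition \ref{prop:cost} remains valid. The two are equivalent on fields supported in a ball of radius $2$, so Lemma \ref{lem:cheap}(1) holds for $\rho\le1$. Lemma \ref{lem:cheap}(2) was proved in the $H^s$ norm.
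\end{proof}

\begin{corollary}[Noise-free landmarks]
Let $\phi\in\D$ lie outside the meagre set of Theorem \ref{th:nopath}, and let $(x_i)$ be a dense sequence of distinct points in $\Omega$. Let $v^n$ be any minimizer joining $x_i$ to $\phi(x_i)$ for $i\le n$, along trajectories $\gamma_i^n$. Then
\[
\sup_{0\le t\le1}\ \max_{i<j\le n}\ \Big|\log\frac{|\gamma^n_i(t)-\gamma^n_j(t)|}{|x_i-x_j|}\Big|\longrightarrow\infty ,
\]
although a single bi-Lipschitz path of finite energy matches all these landmarks.
\end{corollary}

\begin{proof}
We have $\E(v^n)\le\dist_\Omega(\phi)^2$. If the distortion were bounded along a subsequence, the compactness argument above would produce a $\Lambda$-path to $\phi$ of energy at most $\dist_\Omega(\phi)^2$. The infimum would then be attained.
\end{proof}

\begin{remark}
For $\Omega=\R^d$, there are also $C^\infty$ diffeomorphisms in $\D$ with no shortest path. Run the same proof in the Fr\'echet space $\mathcal X\cap C^\infty$, with the additional seminorms of $C^j(jB)$. A basic neighbourhood constrains only finitely many of them, so it suffices to place $x_0$ far away. This gives no control of the higher derivatives at infinity.
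\end{remark}

\end{document}
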